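# Binary Partitions with Approximate Minimum Impurity via an Exchange Argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

To branch on a nominal attribute, a decision tree must divide the attribute's values into two groups of small impurity. Laber, Molinaro and Mello Pereira showed that, for a class of impurity measures containing Gini and Entropy, the procedures `Hypercube Cover` and `LargestClassAlone` approximate the best split within factors $2$ and $3+\sqrt3$, respectively.

We derive both guarantees from one elementary exchange inequality, with no appeal to the structure of optimal partitions. The argument also gives stronger statements. `Hypercube Cover` needs only $k$ of its $2^k$ directions, where $k$ is the number of classes. `LargestClassAlone` is a 3-approximation for the whole class and a 2-approximation for Entropy.

## 1 Introduction

Decision trees are usually grown by choosing, at each node, a split that makes the class distribution in each branch as concentrated as possible. A nominal attribute with $n$ values has $2^{n-1}-1$ binary splits, so trying all of them is an option only for small $n$. A common alternative is to sort the values by some score and try only the $n-1$ splits that respect this order.

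Laber, Molinaro and Mello Pereira [7] proved that suitable orders come within a constant factor of the minimum impurity. The purpose of this paper is to give a simpler proof.

### 1.1 Problem Description

The input is a collection $V$ of $n\ge2$ non-null vectors in $\mathbb R^k_+$. Each vector stands for an attribute value and lists how many examples of each class have that value. We write $|\mathbf x|$ for $\|\mathbf x\|_1$. An impurity measure $I$ is in the class $\mathcal C$ of [7] if, for non-negative vectors of any dimension,

$$I(\mathbf x)=|\mathbf x|\sum_i f\!\left(\frac{x_i}{|\mathbf x|}\right),\qquad I(\mathbf 0)=0,$$

where

- (P1) $f(0)=f(1)=0$;
- (P2) $f$ is strictly concave on $[0,1]$;
- (P3) $f(p)\le \frac pq f(q)+q f\!\left(\frac pq\right)$ whenever $0<p\le q\le1$.

Gini corresponds to $f(p)=p(1-p)$ and Entropy to $f(p)=p\ln(1/p)$. We seek a partition $(L,R)$ of $V$ into non-empty groups that minimizes $I(\sum_{\mathbf v\in L}\mathbf v)+I(\sum_{\mathbf v\in R}\mathbf v)$. The minimum is denoted by $\mathsf{opt}$.

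The methods of [7] are built from the following procedure, indexed by a direction $\mathbf d\in\{0,1\}^k$.

> **Algorithm $\mathcal B_{\mathbf d}$**
> 1. Sort $V$ as $\mathbf v_1,\dots,\mathbf v_n$ by non-increasing $r(\mathbf v)=\mathbf d\cdot\mathbf v/|\mathbf v|$, breaking ties arbitrarily.
> 2. Return the best of the partitions $(\{\mathbf v_1,\dots,\mathbf v_j\},\{\mathbf v_{j+1},\dots,\mathbf v_n\})$, for $1\le j<n$.

`Hypercube Cover` (`HcC`) runs $\mathcal B_{\mathbf d}$ for all $2^k$ directions and keeps the best output. `LargestClassAlone` (`LCA`) runs only $\mathcal B_{\mathbf e_1}$, where $\mathbf e_i$ is the $i$th unit vector and class 1 is a class with the most examples. We write $I(\mathcal A)$ for the impurity of the partition returned by an algorithm $\mathcal A$.

### 1.2 Our Results

In Section 3 we prove the following for every $I\in\mathcal C$.

- The best of $\mathcal B_{\mathbf e_1},\dots,\mathcal B_{\mathbf e_k}$ is a 2-approximation. Hence so is `HcC`, which is Theorem 3.5 of [7].
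- `LCA` is a 3-approximation. This strengthens the bound $3+\sqrt3$ in Theorem 3.6 of [7].
- The bound for an arbitrary direction, Theorem 3.2 of [7], follows from the same tools. It is no longer needed for the two results above.

The idea is to compare $\mathcal B_{\mathbf e_i}$ directly with an optimal partition. By concavity, the algorithm does at least as well as some fractional partition that agrees with the optimal one on the sizes of the two sides and on the placement of class $i$. That fractional partition arises from the optimal one by swapping equal amounts of the other classes. It remains to bound the cost of one swap, which takes a few lines for each algorithm.

Section 4 shows that `LCA` has ratio at most 2 for Entropy and for Gini. For Entropy, the bound in [7] was 3. Thus we recover every guarantee that [7] gives for the two methods. No result from the literature is assumed.

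### 1.3 Related Work

The closest work is [7]. Its analysis of `HcC` introduces an auxiliary algorithm and two auxiliary instances. It also invokes two structural theorems: the optimality of sorting for two classes [1] and the separation of optimal partitions by hyperplanes [2, 5]. Its analysis of `LCA` continues with three cases of term-by-term estimates, involving balanced subsets of classes and two tuned constants. We dispense with these steps. We keep two basic inequalities, superadditivity [5] and the subsystem property [7], and prove them together in Lemma 2.1.

Cicalese and Laber [3] (see also [4]) extend the reduction of [7] to more than two groups, again through the hyperplane theorem. Nguyen, Le and Nguyen [10] give an elementary analysis of a different, maximum-likelihood algorithm. Their ratio is 2 for Gini, but their bound for Entropy is not a constant. Trying the $k$ single-class orders is a known heuristic, called *one versus all by class* in [8]. We are not aware of an earlier proof that it is a 2-approximation on $\mathcal C$.

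Some of our steps have classical counterparts. Lemma 3.1 uses the greedy rule for the fractional knapsack problem [6] and is a relative of the two-class theorem of [1]. For Entropy, the estimate in Lemma 3.2 is the inequality $H(Y|Z')\le H(Y|Z)+H(Z|Z')$, familiar from the comparison of clusterings [9]. The chord estimate in Lemma 2.2 also appears in [10].

## 2 Preliminaries

We fix an optimal partition $(L,R)$ and put

$$\mathbf a=\sum_{\mathbf v\in L}\mathbf v,\qquad \mathbf b=\sum_{\mathbf v\in R}\mathbf v,\qquad \mathbf u=\mathbf a+\mathbf b.$$

Thus $\mathsf{opt}=I(\mathbf a)+I(\mathbf b)$ and $u_1=\|\mathbf u\|_\infty$. Inequalities between vectors, the positive part $\mathbf x^+$ and the product $\mathbf x\circ\mathbf y$ are taken coordinatewise. We write $\bar{\mathbf d}=\mathbf 1-\mathbf d$.

A vector $\mathbf x$ in the box $\mathbf 0\le\mathbf x\le\mathbf u$ describes a fractional partition of the examples, with impurity

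$$\Phi(\mathbf x)=I(\mathbf x)+I(\mathbf u-\mathbf x).$$

Finally, $h(s,t)=I((s,t))$ denotes the two-class impurity. It is symmetric in $s$ and $t$.

### 2.1 Concave Functions

Let $g$ be concave on an interval starting at $0$, with $g(0)=0$. Then $g(s)\ge\frac st\,g(t)$ for $0\le s\le t$ and $t>0$. Adding the bounds $g(s)\ge\frac{s}{s+t}g(s+t)$ and $g(t)\ge\frac{t}{s+t}g(s+t)$ shows that $g$ is *subadditive*: $g(s+t)\le g(s)+g(t)$. This applies to $f$, which is also non-negative by (P1) and (P2).

### 2.2 Impurity Measures

The first lemma bounds the cost of merging two groups of examples.

**Lemma 2.1.** *For non-negative vectors $\mathbf x,\mathbf y$ of the same dimension,*

$$I(\mathbf x)+I(\mathbf y)\;\le\; I(\mathbf x+\mathbf y)\;\le\; I(\mathbf x)+I(\mathbf y)+h(|\mathbf x|,|\mathbf y|).$$

*Proof.* We may assume that both vectors are non-null. Since $I(\lambda\mathbf x)=\lambda I(\mathbf x)$ for $\lambda\ge0$, we may also assume that $s=|\mathbf x|$ and $t=|\mathbf y|$ add up to 1. Concavity, subadditivity and (P3), in this order, give

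$$
\begin{aligned}
sf\!\left(\tfrac{x_i}s\right)+tf\!\left(\tfrac{y_i}t\right)
&\le f(x_i+y_i)\le f(x_i)+f(y_i)\\
&\le sf\!\left(\tfrac{x_i}s\right)+tf\!\left(\tfrac{y_i}t\right)+\tfrac{x_i}s f(s)+\tfrac{y_i}t f(t).
\end{aligned}
$$

Here we use that (P3) is trivially true for $p=0$. Summing over $i$ proves the lemma. □

The left inequality is called *superadditivity*. As $I$ is homogeneous and non-negative, superadditivity implies that $I$ is concave and non-decreasing in each coordinate. In particular, $\Phi$ and $h$ are concave. Since $h(s,0)=0$, the function $h(s,\cdot)$ is subadditive.

The second lemma compares $h$ with $I$.

**Lemma 2.2.** *Let $\mathbf x\in\mathbb R^k_+$ be non-null. Then*

1. *$h(\mathbf d\cdot\mathbf x,\bar{\mathbf d}\cdot\mathbf x)\le I(\mathbf x)$ for every $\mathbf d\in\{0,1\}^k$;*
2. *$h(\delta,|\mathbf x|-\delta)\le I(\mathbf x)$ whenever $0\le\delta\le|\mathbf x|-\|\mathbf x\|_\infty$.*

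*Proof.* Scale so that $|\mathbf x|=1$. Item 1 is then immediate from the subadditivity of $f$.

For item 2, let $m=\|\mathbf x\|_\infty$. The function $t\mapsto h(t,1-t)$ is concave and symmetric about $1/2$. So it is non-decreasing on $[0,1/2]$ and has maximum $2f(1/2)$. If $m\ge1/2$, then $h(\delta,1-\delta)\le h(1-m,m)\le I(\mathbf x)$ by item 1. If $m<1/2$, then $f(x_i)\ge2x_if(1/2)$ for all $i$, so $I(\mathbf x)\ge2f(1/2)\ge h(\delta,1-\delta)$. □

## 3 Constant Approximations for the Class $\mathcal C$

### 3.1 Analysis of the sorting procedure

We first show that $\mathcal B_{\mathbf d}$ is no worse than a fractional partition that shares two statistics with the optimal one.

**Lemma 3.1.** *For every direction $\mathbf d$ there is a vector $\mathbf c$ with $\mathbf 0\le\mathbf c\le\mathbf u$ such that*

$$|\mathbf c|=|\mathbf a|,\qquad \mathbf d\cdot\mathbf c=\mathbf d\cdot\mathbf a,\qquad I(\mathcal B_{\mathbf d})\le\Phi(\mathbf c).$$

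*Proof.* Since $\Phi$ is concave, the set $K=\{\mathbf x:\mathbf 0\le\mathbf x\le\mathbf u,\ \Phi(\mathbf x)\ge I(\mathcal B_{\mathbf d})\}$ is convex. It contains every prefix sum and every suffix sum of $\mathbf v_1,\dots,\mathbf v_n$. For $\mathbf 0$ and $\mathbf u$ this follows from superadditivity, and the other sums are examined by the algorithm.

Hence $K$ contains a point $\mathbf p=\mathbf v_1+\dots+\mathbf v_{j-1}+\theta\mathbf v_j$ with $\theta\in[0,1]$ and $|\mathbf p|=|\mathbf a|$. To turn $\mathbf a$ into $\mathbf p$, we add non-negative multiples of vectors with $r\ge r(\mathbf v_j)$ and remove non-negative multiples of vectors with $r\le r(\mathbf v_j)$. The total norm added equals the total norm removed, so $\mathbf d\cdot\mathbf p\ge\mathbf d\cdot\mathbf a$.

Using suffixes in the same way, we get $\mathbf q\in K$ with $|\mathbf q|=|\mathbf a|$ and $\mathbf d\cdot\mathbf q\le\mathbf d\cdot\mathbf a$. Take $\mathbf c$ on the segment from $\mathbf p$ to $\mathbf q$ with $\mathbf d\cdot\mathbf c=\mathbf d\cdot\mathbf a$. □

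The next lemma is the source of both approximation guarantees.

**Lemma 3.2 (Exchange Lemma).** *For every class $i$ there is a number $\delta$ with $0\le\delta\le\min\{|\mathbf a|-a_i,\ |\mathbf b|-b_i\}$ such that*

$$I(\mathcal B_{\mathbf e_i})\le\mathsf{opt}+h(\delta,|\mathbf a|-\delta)+h(\delta,|\mathbf b|-\delta).\tag{3.1}$$

*Proof.* Take $\mathbf c$ from Lemma 3.1 with $\mathbf d=\mathbf e_i$. Let $\mathbf y=(\mathbf a-\mathbf c)^+$ and $\mathbf z=(\mathbf c-\mathbf a)^+$, so that $\mathbf y\le\mathbf a$ and $\mathbf z\le\mathbf b$. Since $|\mathbf c|=|\mathbf a|$, these two vectors have the same norm $\delta$. Since $c_i=a_i$, we have $y_i=z_i=0$, which gives the bound on $\delta$.

Now $\mathbf c=(\mathbf a-\mathbf y)+\mathbf z$ and $\mathbf u-\mathbf c=(\mathbf b-\mathbf z)+\mathbf y$. By Lemma 2.1,

$$
\begin{aligned}
I(\mathbf c)&\le I(\mathbf a-\mathbf y)+I(\mathbf z)+h(\delta,|\mathbf a|-\delta),\\
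I(\mathbf u-\mathbf c)&\le I(\mathbf b-\mathbf z)+I(\mathbf y)+h(\delta,|\mathbf b|-\delta).
\end{aligned}
$$

Add these inequalities. By superadditivity, $I(\mathbf a-\mathbf y)+I(\mathbf y)\le I(\mathbf a)$ and $I(\mathbf b-\mathbf z)+I(\mathbf z)\le I(\mathbf b)$, and (3.1) follows. □

### 3.2 A 2-approximation for `Hypercube Cover`

**Theorem 3.3.** *For every $I\in\mathcal C$ we have $\min_i I(\mathcal B_{\mathbf e_i})\le2\,\mathsf{opt}$. In particular, `HcC` is a 2-approximation.*

*Proof.* Apply Lemma 3.2 to a class $i$ that minimizes $\min\{|\mathbf a|-a_i,\ |\mathbf b|-b_i\}$. By this choice, both $\delta\le|\mathbf a|-\|\mathbf a\|_\infty$ and $\delta\le|\mathbf b|-\|\mathbf b\|_\infty$. By Lemma 2.2(2), the last two terms of (3.1) are at most $I(\mathbf a)$ and $I(\mathbf b)$, respectively. □

One run of $\mathcal B_{\mathbf d}$ takes $O(nk+n\log n)$ time, so the ratio 2 is achieved in $O(nk^2+kn\log n)$ time.

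### 3.3 A 3-approximation for `LargestClassAlone`

**Theorem 3.4.** *For every $I\in\mathcal C$ we have $I(\mathtt{LCA})\le3\,\mathsf{opt}$.*

*Proof.* Apply Lemma 3.2 to class 1. By the symmetry between $\mathbf a$ and $\mathbf b$, it suffices to show that $h(\delta,|\mathbf a|-\delta)\le\mathsf{opt}$.

If $\delta\le|\mathbf a|-\|\mathbf a\|_\infty$, this follows from Lemma 2.2(2). Otherwise $|\mathbf a|-\delta<\|\mathbf a\|_\infty\le u_1=a_1+b_1$. The monotonicity and subadditivity of $h(\delta,\cdot)$, the bound on $\delta$, and Lemma 2.2(1) then give

$$
\begin{aligned}
h(\delta,|\mathbf a|-\delta)&\le h(\delta,a_1)+h(\delta,b_1)\\
&\le h(|\mathbf a|-a_1,a_1)+h(|\mathbf b|-b_1,b_1)\le I(\mathbf a)+I(\mathbf b).\qquad\square
\end{aligned}
$$

This completes the proof of the two main guarantees. Strictness in (P2) was never used. Property (P3) was used only for the right inequality of Lemma 2.1, which restates the subsystem property of [7]. Both theorems therefore hold with that property in place of (P3), as [7] notes for `HcC`.

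### 3.4 Arbitrary directions

For completeness we recover Theorem 3.2 of [7]. The decomposition below is the one used there, with Lemma 3.1 and concavity taking the place of the two structural theorems.

**Theorem 3.5.** *Let $I\in\mathcal C$ and $M=\min_{\mathbf d'\in\{0,1\}^k}\Phi(\mathbf u\circ\mathbf d')$. Then $\mathsf{opt}\ge M$, and $I(\mathcal B_{\mathbf d})\le\mathsf{opt}+\Phi(\mathbf u\circ\mathbf d)$ for every $\mathbf d\in\{0,1\}^k$. Consequently, when $M>0$,*

$$\frac{I(\mathcal B_{\mathbf d})}{\mathsf{opt}}\le1+\frac{I(\mathbf u\circ\mathbf d)+I(\mathbf u\circ\bar{\mathbf d})}{M}.$$

*Proof.* The vector $\mathbf a$ is a convex combination of the vertices $\mathbf u\circ\mathbf d'$ of the box, so $\mathsf{opt}=\Phi(\mathbf a)\ge M$ by concavity.

Take $\mathbf c$ from Lemma 3.1. By Lemma 2.1,

$$I(\mathbf c)\le I(\mathbf c\circ\mathbf d)+I(\mathbf c\circ\bar{\mathbf d})+h(\mathbf d\cdot\mathbf a,\bar{\mathbf d}\cdot\mathbf a).$$

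The same holds with $\mathbf u-\mathbf c$ and $\mathbf b$ in place of $\mathbf c$ and $\mathbf a$. Adding the two inequalities and using superadditivity, we obtain

$$I(\mathcal B_{\mathbf d})\le\Phi(\mathbf u\circ\mathbf d)+h(\mathbf d\cdot\mathbf a,\bar{\mathbf d}\cdot\mathbf a)+h(\mathbf d\cdot\mathbf b,\bar{\mathbf d}\cdot\mathbf b).\tag{3.2}$$

By Lemma 2.2(1), the last two terms add up to at most $\mathsf{opt}$. □

## 4 Sharper Bounds for Gini and Entropy

In this section $\hat{\mathbf x}$ denotes $\mathbf x$ with its first coordinate set to zero. Note that $\Phi(\mathbf u\circ\mathbf e_1)=I(\hat{\mathbf u})$.

### 4.1 Gini

The next result is Theorem 4.2 of [7], and its proof condenses the calculation given there.

**Theorem 4.1.** *For Gini, $I(\mathtt{LCA})\le2\,\mathsf{opt}$.*

*Proof.* By Theorem 3.5, it suffices to show that $\Phi(\mathbf u\circ\mathbf d)\ge I(\hat{\mathbf u})$ for all $\mathbf d\in\{0,1\}^k$. By symmetry we take $d_1=1$. Let $s=\mathbf d\cdot\hat{\mathbf u}$ and $t=\bar{\mathbf d}\cdot\mathbf u$. If $s=0$ we have equality, and if $t=0$ the claim is $I(\mathbf u)\ge I(\hat{\mathbf u})$, which holds by monotonicity.

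Otherwise, write $I(\mathbf x)=|\mathbf x|-Q(\mathbf x)$, where $Q(\mathbf x)=\sum_ix_i^2/|\mathbf x|\le\|\mathbf x\|_\infty$. With $\alpha=Q(\hat{\mathbf u}\circ\mathbf d)$ and $\beta=Q(\mathbf u\circ\bar{\mathbf d})$,

$$\Phi(\mathbf u\circ\mathbf d)-I(\hat{\mathbf u})=u_1+\frac{s\alpha+t\beta}{s+t}-\frac{u_1^2+s\alpha}{s+u_1}-\beta=s\left(\frac{u_1-\alpha}{s+u_1}-\frac{\beta-\alpha}{s+t}\right).$$

If $\beta\le\alpha$, this is non-negative because $\alpha\le u_1$. If $\beta>\alpha$, then $\beta\le\min\{t,u_1\}$ gives $\frac{\beta-\alpha}{s+t}\le\frac{\beta-\alpha}{s+\beta}\le\frac{u_1-\alpha}{s+u_1}$. □

### 4.2 Entropy

In [7], the ratio 2 for Entropy requires either `HcC` or a pseudo-polynomial subset-sum computation. We show that `LCA` already achieves it.

**Theorem 4.2.** *For Entropy, $I(\mathtt{LCA})\le2\,\mathsf{opt}$.*

*Proof.* Let $s=|\hat{\mathbf a}|$ and $t=|\hat{\mathbf b}|$, and name the sides so that $s\le t$. Expanding the logarithms gives the chain rule

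$$I(\mathbf a)=h(s,a_1)+I(\hat{\mathbf a}),\qquad I(\mathbf b)=h(t,b_1)+I(\hat{\mathbf b}).$$

By Lemma 2.1, $I(\hat{\mathbf u})\le I(\hat{\mathbf a})+I(\hat{\mathbf b})+h(s,t)$. Hence (3.2) with $\mathbf d=\mathbf e_1$ yields $I(\mathtt{LCA})\le\mathsf{opt}+h(s,t)$.

We claim that $h(s,t)\le h(s,u_1)+I(\hat{\mathbf b})$. For $t\le u_1$ this follows from monotonicity. For $t>u_1$, we use $\frac{\partial}{\partial\tau}h(s,\tau)=\ln(1+s/\tau)\le t/\tau$ and $b_i\le u_1$ to get

$$h(s,t)-h(s,u_1)\le t\ln\frac t{u_1}\le\sum_{i>1,\ b_i>0}b_i\ln\frac t{b_i}=I(\hat{\mathbf b}).$$

Finally, $h(s,u_1)\le h(s,a_1)+h(t,b_1)$ by subadditivity and $s\le t$. Therefore

$$h(s,t)\le h(s,a_1)+h(t,b_1)+I(\hat{\mathbf b})\le\mathsf{opt}.\qquad\square$$

## 5 Final Remarks

The general guarantees for `HcC` and `LCA` are two applications of inequality (3.1). Choosing the class to suit the optimal partition gives the ratio 2, and choosing the largest class gives the ratio 3.

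We do not claim that these ratios are tight. In particular, we leave open whether `LCA` is a 2-approximation for every measure in $\mathcal C$, as it is for Gini and Entropy.
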